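\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\re}{\operatorname{Re}}

\title{Pole-shifting gains $K(t)$ which assign the dynamics exactly and without preview, under a uniform rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable pair of constant matrices, Munteanu gave a stabilizing gain built from resolvents, with no Lyapunov equation to solve. We extend his theorem to systems $\dot x=A(t)x+B(t)u$ with bounded continuous coefficients whose Silverman--Meadows matrix with $r$ blocks has full rank uniformly in time. The controllability indices, and even the rank of $B(t)$, may vary. If the coefficients have $2r-1$ bounded continuous derivatives, a closed formula in their current derivatives keeps the decay rate of every solution between the least and the greatest real part of $r$ arbitrary distinct shifts. If the blocks are only bounded, and the last one is uniformly continuous, then for every bounded continuous $\Lambda(t)$ we construct a bounded gain which makes the closed loop Lyapunov equivalent to $\dot y=\Lambda(t)y$. This second gain is computed by forward integration, from the past of the coefficients and a priori bounds on them. For the least admissible $r$, both gains reach the decay rate $\gamma$ with controls of the optimal order $\gamma^r$.
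\end{abstract}

\section{Introduction}
Let $A:[0,\infty)\to\mathbb{C}^{N\times N}$ and $B:[0,\infty)\to\mathbb{C}^{N\times M}$ be bounded and continuous. We consider the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\quad t\ge0,
\end{equation}
and look for a feedback $u(t)=K(t)x(t)$ which gives a prescribed behaviour to the closed loop
\begin{equation}\label{cl}
\dot x(t)=\big(A(t)+B(t)K(t)\big)x(t).
\end{equation}
For a constant controllable pair, Munteanu \cite{Mu} proved that the decay rate $\gamma_1$ is achieved by
\begin{equation}\label{mun}
K=-B^*\sum_{k=1}^N(A^*+\gamma_kI)^{-1}\Big\{\sum_{k=1}^N(A+\gamma_kI)^{-1}BB^*(A^*+\gamma_kI)^{-1}\Big\}^{-1},
\end{equation}
provided that $0<\gamma_1<\dots<\gamma_N$ and every $A+\gamma_kI$ is invertible. The purpose of \eqref{mun} is to avoid a Lyapunov equation.

When the coefficients vary in time, there is a stronger reason to avoid that equation. It becomes a differential equation to be solved backward, so the gain at time $t$ needs a \emph{preview} of the coefficients at later times. The classical explicit designs need no preview, but they require controllability indices which do not change with time.

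In this work we need neither preview nor constant indices, and we assign the dynamics exactly instead of only bounding the decay. The main hypothesis is a uniform rank condition, which is Kalman's condition for constant pairs. For smooth coefficients, Theorem \ref{t1} gives a closed formula which contains \eqref{mun} and can give all solutions the same prescribed rate. Theorem \ref{t2} combines two gains of this type and turns \eqref{cl} into any prescribed bounded linear system, up to a bounded change of variables with bounded inverse. Theorem \ref{t3} shows in which respects these results cannot be improved.

\section{Theory and the main results}
We write $\|\cdot\|$ for the euclidean norm and the induced matrix norm, and $P^*$ for the conjugate transpose of $P$. Hermitian matrices are ordered as quadratic forms. By $C_b^k$ we denote the functions on $[0,\infty)$ whose derivatives of orders $0,\dots,k$ are bounded and continuous. We put $a=\sup_t\|A(t)\|$, and $\Phi(t,s)$ is the transition matrix of $\dot x=A(t)x$. The blocks $A^jB$ of the Kalman matrix are replaced by those of Silverman and Meadows \cite{SM},
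$$B_0=B,\qquad B_{j+1}=AB_j-\dot B_j .$$

\begin{definition}
Let $r\ge1$. The system \eqref{sys} is \emph{$r$-regular} if $B_0,\dots,B_{r-2}$ are of class $C^1$, the norms of $B_0,\dots,B_{r-1}$ are bounded by some $b>0$, and $B_{r-1}$ is uniformly continuous. We denote by $\mu$ the modulus of continuity of $B_{r-1}$. The system \emph{satisfies $(H_r)$} if it is $r$-regular and, for some $\delta>0$,
$$\Gamma(t):=\sum_{j=0}^{r-1}B_j(t)B_j(t)^*\ge\delta^2I,\quad t\ge0 .$$
\end{definition}

A constant controllable pair satisfies $(H_r)$ with $r$ its largest controllability index, and hence with $r=N$. The system \eqref{cl} is \emph{Lyapunov equivalent} to $\dot y=\Lambda(t)y$ if the two are related by $x=T(t)y$, where $T$ is of class $C^1$ and $T$, $T^{-1}$, $\dot T$ are bounded. This relation preserves the Lyapunov exponents and the dichotomy spectrum. Achieving it for a given $\Lambda$ is the time-varying form of pole placement.

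Let us recall what is known. Kalman's uniform complete controllability allows stabilization at any rate \cite{IMK,AIW}. It also underlies the results on the assignment of Lyapunov invariants \cite{MP} and of the dichotomy spectrum \cite{BCCD}. These constructions use the coefficients ahead of the current time, typically through a Gramian such as
$$\int_t^{t+h}\Phi(t,\tau)B(\tau)B(\tau)^*\Phi(t,\tau)^*d\tau .$$
Stabilizing designs meant to avoid the preview were proposed in \cite{CH,CK}. Theorem \ref{t3}(c) shows that Kalman's condition alone cannot guarantee the success of such a design. Exact assignment from the current derivatives of the coefficients goes back to Wolovich \cite{W}. It passes through a canonical form and needs constant indices. Val\'a\v sek and Olga\c c \cite{VO} allow the indices to change by adding states, so their controller is dynamic and acts on an enlarged system. To our knowledge, no exact assignment by $u=K(t)x$ without preview was available for varying indices.

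Our building block has the same form as \eqref{mun}. Given weights $w_k>0$ and matrices $X_k(t)\in\mathbb{C}^{N\times M}$, $U_k(t)\in\mathbb{C}^{M\times M}$, we set
\begin{equation}\label{gain}
C=\sum_{k=1}^rw_kX_kX_k^*,\qquad K=\Big(\sum_{k=1}^rw_kU_kX_k^*\Big)C^{-1}.
\end{equation}
Suppose first that $(H_r)$ holds, $A\in C_b^{2r-2}$ and $B\in C_b^{2r-1}$. Then $B_0,\dots,B_r\in C_b^{r-1}$. Fix $M\times M$ matrices $\alpha_j\in C_b^{r-1}$ such that
\begin{equation}\label{CH}
B_r+\sum_{j=0}^{r-1}B_j\alpha_j=0 .
\end{equation}
The choice $\alpha_j=-B_j^*\Gamma^{-1}B_r$ is always possible. For $\gamma\in\mathbb{C}$, define
\begin{equation}\label{horner}
\begin{gathered}
Z_r=I,\qquad Z_j=\dot Z_{j+1}-\gamma Z_{j+1}+\alpha_j\quad(j=r-1,\dots,0),\\
X(\gamma)=\sum_{j=0}^{r-1}B_jZ_{j+1},\qquad U(\gamma)=Z_0 .
\end{gathered}
\end{equation}

\begin{theorem}\label{t1}
Assume $(H_r)$, $A\in C_b^{2r-2}$ and $B\in C_b^{2r-1}$. Fix distinct numbers $\xi_1,\dots,\xi_r\in\mathbb{C}$ and weights $w_k>0$. For $\omega\ge1$, put $\gamma_k=\omega\xi_k$, $\gamma_-=\min_k\re\gamma_k$ and $\gamma_+=\max_k\re\gamma_k$. Then the gain \eqref{gain}, with $X_k=X(\gamma_k)$ and $U_k=U(\gamma_k)$ given by \eqref{horner}, is well defined, continuous and bounded. For $0\le s\le t$, every solution of \eqref{cl} satisfies
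\begin{gather*}
c^{-1}\omega^{1-r}e^{-\gamma_+(t-s)}\|x(s)\|\le\|x(t)\|\le c\,\omega^{r-1}e^{-\gamma_-(t-s)}\|x(s)\|,\\
\|K(t)x(t)\|\le c\,\omega^{r}e^{-\gamma_-(t-s)}\|x(s)\|,
\end{gather*}
where $c$ does not depend on $\omega$, $s$, $t$ or the solution.
\end{theorem}

One may take $\omega=1$, so the shifts need not be large. If they all have the real part $\gamma$, then every nonzero solution has exactly the exponent $-\gamma$. With $\alpha_j=-B_j^*\Gamma^{-1}B_r$, the matrix $K(t)$ is a rational function of the derivatives of $A,B,A^*,B^*$ at the single instant $t$.

To recover \eqref{mun}, let $A,B$ be constant and $r=N$. Take for $\alpha_j$ the coefficients of $\chi(\zeta)=\det(\zeta I-A)$, times $I$, so that \eqref{CH} follows from the Cayley--Hamilton theorem. Then $U(\gamma)=\chi(-\gamma)I$ and $(A+\gamma I)X(\gamma)=-\chi(-\gamma)B$. The weights $w_k=|\chi(-\gamma_k)|^{-2}$ turn \eqref{gain} into \eqref{mun}.

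For an example with varying indices, take $A=0$ and $B=(\cos t,\ \sin2t)^\top$, which vanishes at $t=\pi/2$. Here $B_4+5B_2+4B_0=0$. Hence, for $z\ne0$, the function $z^*B$ is a nonzero solution of a linear equation of order four, and has no zero of order four. By periodicity, $(H_4)$ holds.

We now turn to the assignment of an arbitrary system, and assume only $(H_r)$. For $\omega\geq1$, let $H$ solve
$$\dot H=\omega(B_{r-1}-H),\qquad H(0)=B_{r-1}(0).$$
In place of \eqref{horner} we use
\begin{equation}\label{trunc}
\begin{gathered}
X(\gamma)=\sum_{j=0}^{r-2}(-\gamma)^{r-1-j}B_j+H,\qquad U(\gamma)=(-\gamma)^rI,\\
R(\gamma)=(\omega+\gamma)(B_{r-1}-H)-AH .
\end{gathered}
\end{equation}
For shifts $\gamma_1,\dots,\gamma_r$, put $X_k=X(\gamma_k)$, $U_k=U(\gamma_k)$, $R_k=R(\gamma_k)$ and $w_k=1$. Form the matrices \eqref{gain} and
\begin{equation}\label{Delta}
\Delta=\sum_{k=1}^rw_k(R_kX_k^*+X_kR_k^*).
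\end{equation}
We call the results $C_0,K_0,\Delta_0$ for the imaginary shifts $\gamma_k=\mathrm{i}(2k-r-1)\omega$, and $C_1,K_1,\Delta_1$ for the real shifts $\gamma_k=k\omega$. Given $\Lambda$, solve the linear initial value problems
\begin{align}
\dot S&=\big(A+BK_0+\tfrac12\Delta_0C_0^{-1}\big)S,&S(0)&=C_0(0)^{1/2},\label{S}\\
\dot T&=AT-T\Lambda+B\big(K_0S+K_1(T-S)\big),&T(0)&=S(0).\label{T}
\end{align}

\begin{theorem}\label{t2}
Assume $(H_r)$. There are $\omega_0\geq1$ and $c>0$, depending only on $r,a,b,\delta,\mu$, with the following property. Let $\Lambda:[0,\infty)\to\mathbb{C}^{N\times N}$ be continuous with $\|\Lambda(t)\|\le\lambda$, and let $\omega\ge\omega_0(1+\lambda)$. Then $C_0$, $C_1$ and $T$ are invertible for all $t\geq0$. For the gain
\begin{equation}\label{K2}
K=\big(K_0S+K_1(T-S)\big)T^{-1},
\end{equation}
the substitution $x=T(t)y$ is a Lyapunov equivalence between \eqref{cl} and $\dot y=\Lambda(t)y$. Moreover,
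\begin{equation}\label{bounds}
\|T^{-1}\|\le c,\qquad\|T\|\le c\,\omega^{r-1},\qquad\|KT\|+\|K\|\le c\,\omega^r .
\end{equation}
The matrix $K(t)$ is determined by $\omega$ and by the restrictions of $A,B_0,\dots,B_{r-1},\Lambda$ to $[0,t]$. If $A,B,\Lambda$ are real, so are $K$ and $T$.
\end{theorem}

The equations for $H$, $S$ and $T$ do not involve $x$, so the feedback is static and the closed loop has dimension $N$. The difficulty is to keep $T$ invertible forever. The imaginary shifts produce a matrix $S$ which neither grows nor degenerates. The real shifts hold $T$ close to $S$. This works because the norms defined by $C_0$ and $C_1$ are equivalent uniformly in $\omega$.

Several ingredients are borrowed. The form \eqref{gain} and the Lyapunov function $x^*C^{-1}x$ come from \cite{Mu}. Formula \eqref{horner} produces trajectories by differentiation alone, in the spirit of Gromov's algebraic solvability as used in \cite[Section 1.3]{Co}. Absorbing the defect $R$ by a large $\omega$ is a high-gain argument, familiar from observer design \cite{GHO,SP}. Recovering a gain from the solution of a Sylvester equation is classical for constant pairs \cite{BS}.

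To state the limits of these results, we measure the cost of the best controls, with full preview allowed. For $\gamma>a$, let $J(\gamma)\in[0,\infty]$ be the infimum of the numbers $J$ with the following property. For all $s\ge0$ and $z\in\mathbb{C}^N$, there is a measurable control on $[s,\infty)$ such that $\|u(t)\|\le Je^{-\gamma(t-s)}\|z\|$ and the solution with $x(s)=z$ is $O(e^{-\gamma t})$.

\begin{theorem}\label{t3}
\emph{(a)} An $r$-regular system satisfies $(H_r)$ if and only if $J(\gamma)=O(\gamma^r)$ as $\gamma\to\infty$. If it is $r$-regular, and $r=1$ or $(H_{r-1})$ fails, then $J(\gamma)\ge(\gamma-a)^r/b$.

\emph{(b)} Let $A,B$ extend to bounded holomorphic functions on $D=\{\zeta\in\mathbb{C}:\operatorname{dist}(\zeta,[0,\infty))<d\}$ for some $d>0$. If $J(\gamma)<\infty$ for one $\gamma>a$, then the hypotheses of Theorems \ref{t1} and \ref{t2} hold for some $r$.

\emph{(c)} There is a family of uniformly completely controllable systems, with common controllability constants and common bounds on each derivative of the coefficients, such that no deterministic controller without preview stabilizes all of them.

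\emph{(d)} Let $N,M\ge2$, $0<k<N$ and $\sigma\in\mathbb{R}$. There is no continuous map $K$ on the set $\Sigma$ of constant complex controllable pairs such that $A+BK(A,B)$ always has $k$ eigenvalues in $\re\zeta>\sigma$ and $N-k$ eigenvalues in $\re\zeta<\sigma$.
\end{theorem}

By (a), for the least admissible $r$, our gains reach large decay rates with controls within a constant factor of the best ones, even those using preview. The factor $\omega^{r-1}$ for the state cannot be lowered in general either. Indeed, Quan and Wang \cite{QW} proved that $\inf_K\sup_te^{\gamma t}\|e^{(A+BK)t}\|$ has the exact order $\gamma^{r-1}$ for a constant real controllable pair with largest index $r$. The lower bound in (a) is of the same kind as Seidman's estimate for fast controls \cite{Se}.

Part (d) explains why Theorem \ref{t2} is not a formula like that of Theorem \ref{t1}. If $N,M\ge2$, a fixed continuous function of the current derivatives can give all smooth complex systems satisfying $(H_N)$ the same list of Lyapunov exponents only if these exponents are equal. Obstructions of this nature are known for systems over rings \cite{BSSV,Ta}.

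Theorems \ref{t1} and \ref{t2} rest on two facts, both established in Lemma \ref{l} below. The matrix $C$ is uniformly positive definite, and
\begin{equation}\label{ode}
\dot X_k=(A+\gamma_kI)X_k+BU_k+R_k ,
\end{equation}
with $R_k=0$ in the case \eqref{horner}. Let us first draw their consequences. Put $F=A+BK$, with $K$ as in \eqref{gain}. Since $\sum_kw_kU_kX_k^*=KC$, equation \eqref{ode} gives
\begin{equation}\label{Cdot}
\dot C=FC+CF^*+2\sum_{k=1}^rw_k(\re\gamma_k)X_kX_k^*+\Delta ,
\end{equation}
with $\Delta$ as in \eqref{Delta}. Let $\dot x=Fx$, $p=C^{-1}x$ and $V=x^*C^{-1}x$. Then $\dot V=p^*(FC+CF^*-\dot C)p$, so that
\begin{equation}\label{V}
V=\sum_{k=1}^rw_k\|X_k^*p\|^2,\qquad\dot V=-2\sum_{k=1}^rw_k(\re\gamma_k)\|X_k^*p\|^2-p^*\Delta p .
\end{equation}
Finally, the Cauchy--Schwarz inequality applied to $Kx=\sum_kw_kU_kX_k^*p$ gives
\begin{equation}\label{KC}
\|KC^{1/2}\|^2\le\sum_{k=1}^rw_k\|U_k\|^2 .
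\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Here $\Delta=0$, and \eqref{V} gives $-2\gamma_+V\le\dot V\le-2\gamma_-V$. Hence
$$e^{-2\gamma_+(t-s)}V(s)\le V(t)\le e^{-2\gamma_-(t-s)}V(s).$$
By Lemma \ref{l}(i), we have $c^{-1}\omega^{2-2r}\|x\|^2\le V\le c\|x\|^2$. By the same lemma and \eqref{KC}, $\|Kx\|^2\le c'\omega^{2r}V$ with $c'$ independent of $\omega$. The stated estimates and the boundedness of $K$ follow. Continuity is clear from \eqref{gain} and \eqref{horner}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\kappa$ and $\eta=\eta(\omega)$ be as in Lemma \ref{l}(ii). Choose $\omega_0\ge2(2\kappa^2+1)$ so large that, for all $\omega\ge\omega_0$, the lemma applies and $\eta\le\omega/(2\kappa^2+1)$. For $\omega\ge\omega_0(1+\lambda)$ we then have
\begin{equation}\label{theta}
\theta:=\lambda+\frac\eta2\le\frac{\omega}{2\kappa^2+1}.
\end{equation}

For the imaginary shifts, the sum in \eqref{Cdot} vanishes. Thus $C_0$ solves $\dot Y=GY+YG^*$, where $G=A+BK_0+\frac12\Delta_0C_0^{-1}$. By \eqref{S}, $SS^*$ solves the same equation with the same initial value. Therefore $SS^*=C_0$, that is, $C_0^{-1/2}S$ is unitary. The lemma gives $\|C_1^{-1/2}C_0^{1/2}\|\le\kappa$ and $\|C_0^{-1/2}\Delta_0C_0^{-1/2}\|\le\eta$. It follows that
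\begin{equation}\label{force}
\|C_1^{-1/2}S\|\le\kappa,\qquad\|C_1^{-1/2}\Delta_0C_0^{-1}S\|\le\kappa\eta .
\end{equation}

For the real shifts, \eqref{V} gives $\dot V\le-(2\omega-\eta)V$. So the transition matrix $\Phi_1$ of $A+BK_1$ satisfies
\begin{equation}\label{contr}
\|C_1(t)^{-1/2}\Phi_1(t,s)C_1(s)^{1/2}\|\le e^{-(\omega-\eta/2)(t-s)},\quad 0\le s\le t .
\end{equation}
Put $E=T-S$. Subtracting \eqref{S} from \eqref{T}, we obtain
$$\dot E=(A+BK_1)E-(S+E)\Lambda-\tfrac12\Delta_0C_0^{-1}S,\qquad E(0)=0 .$$
Fix $t_1>0$ and let $m$ be the maximum of $\|C_1^{-1/2}E\|$ on $[0,t_1]$. Variation of constants, \eqref{force} and \eqref{contr} give
$$m\le\frac{(\kappa+m)\lambda+\kappa\eta/2}{\omega-\eta/2},$$
that is, $m(\omega-\theta)\le\kappa\theta$. By \eqref{theta}, $m\le1/(2\kappa)$. Since $t_1$ is arbitrary, for all $t\geq0$ we get
$$\|S^{-1}E\|=\|C_0^{-1/2}E\|\le\kappa\|C_1^{-1/2}E\|\le\tfrac12 .$$
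Hence $T=S(I+S^{-1}E)$ is invertible, with $\|T\|\le\frac32\|C_0\|^{1/2}$ and $\|T^{-1}\|\le2\|C_0^{-1}\|^{1/2}$. All the shifts have modulus at most $r\omega$, so \eqref{KC} yields
$$\|KT\|=\|K_0S+K_1E\|\le\|K_0C_0^{1/2}\|+\frac{1}{2\kappa}\|K_1C_1^{1/2}\|\le2\sqrt r\,(r\omega)^r .$$
Together with the bounds on $C_0$ in the lemma, this proves \eqref{bounds}.

By \eqref{K2}, equation \eqref{T} reads $\dot T=(A+BK)T-T\Lambda$. Thus $\dot T$ is bounded, and $x=Ty$ solves \eqref{cl} exactly when $\dot y=\Lambda y$. The construction uses only algebraic operations and initial value problems, which proves the assertion on $[0,t]$. Both sets of shifts are invariant under conjugation. So, for real data, $C_0,C_1,K_0,K_1,\Delta_0$ are real, and then so are $S$, $T$ and $K$.
\end{proof}

It remains to prove the lemma used above.

\begin{lemma}\label{l}
\emph{(i)} In the setting of Theorem \ref{t1}, equation \eqref{ode} holds with $R_k=0$. Moreover, $c^{-1}I\le C\le c\,\omega^{2r-2}I$ and $\|U_k\|\le c\,\omega^r$, with $c$ independent of $t$ and $\omega$.

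\emph{(ii)} Under $(H_r)$, the matrices \eqref{trunc} satisfy \eqref{ode}. For all $\omega\geq\omega_1$ and $\ell=0,1$,
$$c^{-1}I\le C_\ell\le c\,\omega^{2r-2}I,\qquad\kappa^{-2}C_0\le C_1\le\kappa^2C_0,\qquad-\eta C_\ell\le\Delta_\ell\le\eta C_\ell .$$
Here $\kappa\ge1$ depends only on $r$. The constants $c,\omega_1$ and the function $\eta=\eta(\omega)$ depend only on $r,a,b,\delta,\mu$, and $\eta(\omega)/\omega\to0$ as $\omega\to\infty$.
\end{lemma}

\begin{proof}
(i) By descending induction, $Z_j$ is a polynomial in $\gamma$ with leading term $(-\gamma)^{r-j}I$ and with coefficients in $C_b^j$. In particular $X(\gamma)$ is of class $C^1$, and $\|U_k\|\le c\,\omega^r$. We use $\dot B_j-AB_j=-B_{j+1}$, then \eqref{horner} and \eqref{CH}, to get
$$\begin{aligned}
\dot X-(A+\gamma I)X&=\sum_{j=0}^{r-1}\big(B_j(Z_j-\alpha_j)-B_{j+1}Z_{j+1}\big)\\
&=BZ_0-B_r-\sum_{j=0}^{r-1}B_j\alpha_j=BU .
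\end{aligned}$$
Next, write $Z_{j+1}=\sum_{n=j}^{r-1}L_{jn}(-\gamma)^{r-1-n}$. The block matrix $L=(L_{jn})_{0\le j,n<r}$ is bounded and upper triangular, with $L_{jj}=I$. Hence $L^{-1}$ is bounded too. We have
$$[\sqrt{w_1}X_1\,|\dots|\,\sqrt{w_r}X_r]=[B_0\,|\dots|\,B_{r-1}]\,L\,D_\omega W,$$
where $D_\omega=\operatorname{diag}(\omega^{r-1}I,\dots,\omega I,I)$ and $W$ has the blocks $W_{nk}=\sqrt{w_k}(-\xi_k)^{r-1-n}I$. The Vandermonde matrix $W$ is constant, and it is invertible because the $\xi_k$ are distinct. Also $\|D_\omega^{-1}\|=1$ and $\|D_\omega\|=\omega^{r-1}$. The bounds on $C$ now follow from $(H_r)$.

(ii) The sum in \eqref{trunc} telescopes in the same way:
$$\dot X-(A+\gamma I)X=(-\gamma)^rB+\gamma B_{r-1}+\dot H-(A+\gamma I)H=BU+R .$$
Extend $B_{r-1}$ to negative times by its value at $0$. Then $H(t)=\int_0^\infty e^{-\tau}B_{r-1}(t-\tau/\omega)\,d\tau$. Therefore $\|H\|\le b$ and
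$$\|H-B_{r-1}\|\le\varepsilon(\omega):=\int_0^\infty e^{-\tau}\mu(\tau/\omega)\,d\tau .$$
Since $\mu\le2b$ and $\mu(0+)=0$, we have $\varepsilon(\omega)\to0$. Choose $\omega_1\ge1$ such that $\varepsilon(\omega)\le\delta/2$ for $\omega\geq\omega_1$. Put $Y=[\omega^{r-1}B_0\,|\dots|\,\omega B_{r-2}\,|\,H]$. By $(H_r)$,
$$\frac\delta2\|z\|\le\|Y^*z\|\le\sqrt r\,b\,\omega^{r-1}\|z\| .$$
For each of the two sets of shifts, $[X_1\,|\dots|\,X_r]$ is the product of $Y$ and an invertible Vandermonde matrix as in (i), whose nodes $-\gamma_k/\omega$ depend only on $r$. Thus $\kappa^{-1}YY^*\le C_\ell\le\kappa YY^*$ for some $\kappa=\kappa(r)\geq1$. This proves the first two pairs of inequalities.

Finally, $\|R_k\|\le\rho:=(r+1)\omega\varepsilon(\omega)+ab$. Hence
$$|z^*\Delta_\ell z|\le2\rho\|z\|\sum_{k=1}^r\|X_k^*z\|\le2\sqrt r\,\rho\|z\|(z^*C_\ell z)^{1/2}\le\frac{4\sqrt{r\kappa}\,\rho}{\delta}\,z^*C_\ell z ,$$
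and we take $\eta=4\sqrt{r\kappa}\,\rho/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $g_s(\tau)=\Phi(s,s+\tau)B(s+\tau)$. Whenever $B_j$ is defined,
$$g_s^{(j)}(\tau)=(-1)^j\Phi(s,s+\tau)B_j(s+\tau).$$
If $x(s)=z$, then $\Phi(s,t)x(t)=z+\int_0^{t-s}g_s(\tau)u(s+\tau)\,d\tau$. For the controls in the definition of $J(\gamma)$, the left side tends to $0$ as $t\to\infty$, because $\gamma>a$. Multiplying by $z^*$, we see that if $J(\gamma)<\infty$, then
\begin{equation}\label{low}
1\le J(\gamma)\int_0^\infty\|z^*g_s(\tau)\|e^{-\gamma\tau}d\tau\qquad(s\ge0,\ \|z\|=1).
\end{equation}

(a) Under $(H_r)$, apply Theorem \ref{t2} with $\Lambda=-\gamma I$ and $\omega=\omega_0(1+\gamma)$. The solution is $x(t)=e^{-\gamma(t-s)}T(t)T(s)^{-1}z$, so \eqref{bounds} gives $J(\gamma)=O(\gamma^r)$.

Suppose that $(H_q)$ fails, where $q\le r$. Then there are $s_n\geq0$ and unit vectors $z_n$ such that $z_n^*B_j(s_n)\to0$ for all $j<q$. Along this sequence, the Taylor terms of $g_{s_n}$ at $0$ of degree less than $q$ contribute $o(1)$ to the integral in \eqref{low}, and only the remainder matters. For $q=r-1$, the remainder is at most $b\,\tau^{r-1}e^{a\tau}/(r-1)!$. If $r=1$, this bound holds for $g_s$ itself. In both cases $1\le J(\gamma)\,b\,(\gamma-a)^{-r}$. For $q=r$, the remainder is at most
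$$\frac{\tau^{r-1}}{(r-1)!}\sup_{0\le\tau'\le\tau}\|g_s^{(r-1)}(\tau')-g_s^{(r-1)}(0)\|\le\frac{\tau^{r-1}}{(r-1)!}\big(b(e^{a\tau}-1)+\mu(\tau)\big).$$
The Laplace transform of the right side is $o(\gamma^{-r})$. So $J(\gamma)/\gamma^r\to\infty$ if $(H_r)$ fails.

(b) By Cauchy's estimates, $A,B\in C_b^n$ for every $n$. Suppose that $(H_n)$ fails for every $n$. Choose $s_n$ and unit vectors $z_n$ with $\|z_n^*B_j(s_n)\|\le1/n$ for $j<n$. The functions $z_n^*g_{s_n}$ are holomorphic on the convex set $D$, and they are bounded there by $c\,e^{c|\tau|}$ with $c$ independent of $n$. Each of their Taylor coefficients at $0$ tends to $0$. By Montel's theorem, they tend to $0$ pointwise on $D$. On $[0,\infty)$ they are dominated by $e^{a\tau}\sup\|B\|$. Hence the integral in \eqref{low} tends to $0$, a contradiction.

(c) Let $\varphi$ be a smooth real function with compact support in $(0,\frac12)$ and integral $1$. For each sequence of signs $\epsilon_n=\pm1$, consider
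$$\dot x_1=x_1+\epsilon_n\varphi(t-n-\tfrac12)x_2,\qquad\dot x_2=x_2+\varphi(t-n)u,\qquad n\le t\le n+1 .$$
Put $y=e^{-t}x$. The control can give $y_2(n+\frac12)$ any value, and $y_1(n+1)=y_1(n)+\epsilon_ny_2(n+\frac12)$. Knowing the signs, one can cancel $y_1$ in one period and $y_2$ in the next. So every state can be steered to $0$ within three time units, with a control bounded by a fixed multiple of its norm. For bounded coefficients, this is uniform complete controllability. A controller without preview, however, fixes $y_2(n+\frac12)$ before $\epsilon_n$ affects the coefficients. We can therefore choose the signs successively so that $|y_1(n+1)|\ge|y_1(n)|$. For the resulting system, $|x_1(n)|\ge e^n|x_1(0)|$.

(d) A pair is uncontrollable exactly when $\psi A=\zeta\psi$ and $\psi B=0$ for some $\zeta\in\mathbb{C}$ and some row $\psi\ne0$. These are $N+M$ independent linear conditions on $(A,B)$, and $(\zeta,[\psi])$ ranges over a variety of dimension $N$. So $\Sigma$ is the complement of an algebraic set of complex codimension at least $M\ge2$. By general position, $\Sigma$ is $2$-connected. Hence $H^2(\Sigma;\mathbb{Z})=0$, and every complex line bundle over $\Sigma$ is trivial.

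Suppose that $K$ exists. Let $P$ be the spectral projection of $F=A+BK(A,B)$ for the half-plane $\re\zeta>\sigma$. It is continuous on $\Sigma$ and has rank $k$. Thus $\bigwedge^k\operatorname{ran}P$ has a continuous nowhere vanishing section $\Omega$. Fix a controllable single-input pair $(A_0,\beta_0)$. For $Q\in GL_N(\mathbb{C})$ and $v$ in the unit sphere $\mathbb{S}^{2M-1}\subset\mathbb{C}^M$, put $\beta=Q\beta_0$ and consider the pair $(QA_0Q^{-1},\beta v^*)\in\Sigma$. Feedback preserves controllability, so $\beta$ is cyclic for $F=QA_0Q^{-1}+\beta(v^*K)$. Then $P\beta$ is cyclic for the restriction of $F$ to $\operatorname{ran}P$, and
$$P\beta\wedge FP\beta\wedge\dots\wedge F^{k-1}P\beta=f(Q,v)\,\Omega$$
with $f$ continuous and nowhere zero. Replacing $(Q,v)$ by $(e^{\mathrm{i}\vartheta}Q,e^{\mathrm{i}\vartheta}v)$ leaves the pair unchanged and multiplies $f$ by $e^{\mathrm{i}k\vartheta}$. So $f$ has winding number $k$ along the loop $\vartheta\mapsto(e^{\mathrm{i}\vartheta}I,e^{\mathrm{i}\vartheta}v)$. The sphere is simply connected and $\det(e^{\mathrm{i}\vartheta}I)=e^{\mathrm{i}N\vartheta}$. Hence this loop is $N$ times a generator of $\pi_1(GL_N(\mathbb{C})\times\mathbb{S}^{2M-1})=\mathbb{Z}$. It follows that $N$ divides $k$, which contradicts $0<k<N$.
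\end{proof}

\section{Conclusions}
The gain of \cite{Mu} is the constant-coefficient case of a formula which applies to all smooth bounded systems satisfying the uniform rank condition, and which bounds the decay from both sides. Two gains of this form, together with forward integration, assign the whole closed-loop dynamics up to Lyapunov equivalence. For coefficients which are bounded and holomorphic in a uniform neighbourhood of the half-line, this is possible as soon as some bounded gain, with or without preview, achieves a uniform decay rate larger than $\sup\|A\|$. By the first approximation method, the stabilizing gains also give local exponential tracking for smooth nonlinear systems, along bounded reference trajectories and controls whose linearization satisfies our hypotheses. We do not claim that the number of derivatives in Theorem \ref{t1} is minimal, and the choice of $\omega$ in Theorem \ref{t2} requires a priori bounds on the system.

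\begin{thebibliography}{99}
\bibitem{AIW} B.~D.~O. Anderson, A. Ilchmann, F.~R. Wirth, Stabilizability of linear time-varying systems, \emph{Systems Control Lett.} 62 (2013), 747--755.
\bibitem{BCCD} A. Babiarz, L.~V. Cuong, A. Czornik, T.~S. Doan, Necessary and sufficient conditions for assignability of dichotomy spectra of continuous time-varying linear systems, \emph{Automatica} 125 (2021).
\bibitem{BS} S.~P. Bhattacharyya, E. de Souza, Pole assignment via Sylvester's equation, \emph{Systems Control Lett.} 1 (1982).
\bibitem{BSSV} R. Bumby, E.~D. Sontag, H.~J. Sussmann, W. Vasconcelos, Remarks on the pole-shifting problem over rings, \emph{J. Pure Appl. Algebra} 20 (1981).
\bibitem{CH} M.-S. Chen, Y.-R. Huang, Linear time-varying system control based on the inversion transformation, \emph{Automatica} 33 (1997).
\bibitem{CK} M.-S. Chen, C.-Y. Kao, Control of linear time-varying systems using forward Riccati equation, \emph{J. Dyn. Syst. Meas. Control} 119 (1997).
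\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{GHO} J.-P. Gauthier, H. Hammouri, S. Othman, A simple observer for nonlinear systems, applications to bioreactors, \emph{IEEE Trans. Automat. Control} 37 (1992).
\bibitem{IMK} M. Ikeda, H. Maeda, S. Kodama, Stabilization of linear systems, \emph{SIAM J. Control} 10 (1972).
\bibitem{MP} E.~K. Makarov, S.~N. Popova, \emph{Controllability of Asymptotic Invariants of Time-Dependent Linear Systems} (in Russian), Belaruskaya Navuka, Minsk, 2012.
\bibitem{Mu} I. Munteanu, A simple pole-shifting gain matrix $K$ which avoids solving Lyapunov equations, arXiv preprint, February 2024.
\bibitem{QW} C. Quan, G. Wang, Endpoint asymptotics of optimal stabilization prefactors, arXiv:2609.05863, 2026.
\bibitem{SP} R.~G. Sanfelice, L. Praly, Convergence of nonlinear observers on $\mathbb{R}^n$ with a Riemannian metric (Part II), \emph{IEEE Trans. Automat. Control} 61 (2016).
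\bibitem{Se} T.~I. Seidman, How violent are fast controls?, \emph{Math. Control Signals Systems} 1 (1988).
\bibitem{SM} L.~M. Silverman, H.~E. Meadows, Controllability and observability in time-variable linear systems, \emph{SIAM J. Control} 5 (1967).
\bibitem{Ta} A. Tannenbaum, On pole assignability over polynomial rings, \emph{Systems Control Lett.} 2 (1982).
\bibitem{VO} M. Val\'a\v sek, N. Olga\c c, Pole placement for linear time-varying non-lexicographically fixed MIMO systems, \emph{Automatica} 35 (1999).
\bibitem{W} W.~A. Wolovich, On the stabilization of controllable systems, \emph{IEEE Trans. Automat. Control} 13 (1968).
\end{thebibliography}

\end{document}
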